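# ON THE LIMIT OF THE RÉNYI SPECTRUM OF PROBABILISTIC MERGING OPERATORS

Claude

*Autonomous unpublished manuscript*

Several compact convex sets of positive probability functions on $J\ge 3$ outcomes can be merged by minimising a weighted sum of power divergences of order $r$. Adamčík proved that the limit of the merged sets as $r\searrow1$ is contained in the set given by the Kullback–Leibler divergence, and asked whether the two coincide. We show that they need not, and we sharpen the inclusion: the limit is a compact connected set of maximisers of an explicit weighted entropy. For sets with empty intersection, the possible limits are, up to affine equivalence, exactly the nonempty compact connected subsets of $\mathbb R^{J-3}$. For polytopes and $r>1$ near $1$, the merged set is the convex hull of finitely many points that are analytic in $r$ at $r=1$, so it converges at the rate $O(r-1)$. We also treat the spectrum belonging to the social entropy operator, which for sets with empty intersection always converges to a single point.

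*Keywords:* probabilistic merging, Kullback–Leibler divergence, Rényi entropy, weighted entropy, social entropy operator

*Classification:* 52A20, 90C31, 94A17

## 1. INTRODUCTION

Suppose that each of several experts confines an unknown probability function to a convex set. A probabilistic merging operator [4] combines these sets into one, usually by minimising a divergence. This paper describes what happens to the merged set when the divergence is deformed from the squared Euclidean distance into the Kullback–Leibler divergence.

Let $J\geq3$, and let $\mathbb D^J$ consist of all $\mathbf v=(v_1,\dots,v_J)$ with positive coordinates summing to one. Throughout, $W_1,\dots,W_n\subseteq\mathbb D^J$ are nonempty, convex and closed in $\mathbb R^J$, hence compact. The weights $\lambda_1,\dots,\lambda_n$ are positive and sum to one. The sets are *inconsistent* if $\bigcap_iW_i=\emptyset$. A *continuum* is a nonempty compact connected set.

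For $1<r\le2$ the divergence associated in [3] with the Rényi entropy is

$$D_r(\mathbf w\|\mathbf v)=\sum_{j=1}^J\big[w_j^r-v_j^r-r(w_j-v_j)v_j^{r-1}\big],$$

a multiple of the density power divergence of [7]. We put $B_r=D_r/(r-1)$ and

$$B_1(\mathbf w\|\mathbf v)=\mathrm{KL}(\mathbf w\|\mathbf v)=\sum_{j=1}^Jw_j\log\frac{w_j}{v_j}.$$

For $1\le r\le2$ consider the problems of minimising

$$\sum_{i=1}^n\lambda_iB_r(\mathbf w^{(i)}\|\mathbf v)\qquad\text{and}\qquad\sum_{i=1}^n\lambda_iB_r(\mathbf v\|\mathbf w^{(i)})\tag{1}$$

jointly over $\mathbf w^{(i)}\in W_i$ and $\mathbf v\in\mathbb D^J$. Let $\Theta_r$ and $\Delta_r$, respectively, be the sets of those $\mathbf v$ that occur in a minimiser. In the notation of [3], $\Theta_r=\Theta^{D_r}_{\vec\lambda}(W_1,\dots,W_n)$ for $r>1$ and $\Theta_1=\Theta^{\mathrm{KL}}_{\vec\lambda}(W_1,\dots,W_n)$. The set $\Delta_1$ is the output of the social entropy operator [4, 16], and $\Theta_2=\Delta_2$ comes from the squared Euclidean distance.

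The letter $\Omega$ will stand for either $\Theta$ or $\Delta$. For consistent sets, $\Omega_r=\bigcap_iW_i$ for every $r$. Following [3], $\lim_{r\searrow1}\Omega_r$ is the set of limits of all convergent sequences $\mathbf v^{(k)}\in\Omega_{r_k}$ with $r_k\searrow1$.

Adamčík [3, Theorem 1.1] proved that

$$\emptyset\ne\lim_{r\searrow1}\Theta_r\subseteq\Theta_1.\tag{2}$$

He left two problems open: whether (2) is an equality, and whether there is a similar spectrum for the social entropy operator. We know of no later work on either, and we answer both.

At $r=1$ the ratios $a_{ij}=w^{(i)}_j/v_j$ are the same for all minimisers of a given problem in (1); see Lemma 3.3. For $\Omega=\Theta$ put

$$h_j=\sum_i\lambda_i(a_{ij}\log a_{ij}-a_{ij}+1),\qquad c_j=\tfrac12\sum_i\lambda_ia_{ij}\log^2a_{ij},$$

and for $\Omega=\Delta$ put

$$h_j=\sum_i\lambda_i(a_{ij}-1-\log a_{ij}),\qquad c_j=\sum_i\lambda_i\big[(a_{ij}-1)\log a_{ij}-\tfrac12\log^2a_{ij}\big].$$

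In both cases $h_j\ge0$, with equality exactly when $w^{(1)}_j=\dots=w^{(n)}_j=v_j$. Thus $h_j$ measures the remaining disagreement about outcome $j$. Define the weighted entropy $H$ and its set of maximisers by

$$H(\mathbf v)=-\sum_{j=1}^J\big(h_jv_j\log v_j+c_jv_j\big),\qquad \Sigma=\arg\max_{\mathbf v\in\Omega_1}H(\mathbf v).$$

Both can be computed from the problem at $r=1$ alone.

**Theorem 1.1.** Let $\Omega$ be $\Theta$ or $\Delta$.

1. The set $\lim_{r\searrow1}\Omega_r$ is a continuum, and
$$\lim_{r\searrow1}\Omega_r\subseteq\Sigma\subseteq\Omega_1 .$$
Every coordinate $v_j$ with $h_j>0$ is constant on $\Sigma$.
2. If at most one $h_j$ vanishes, then $\Sigma$ is a single point, and for $r>1$ close to $1$ the set $\Omega_r$ is a single point converging to it. In this case $\lim_{r\searrow1}\Omega_r=\Omega_1$ if and only if $\Omega_1$ is a singleton.
3. If the sets are inconsistent and $\Omega=\Theta$, then at least two $h_j$ are positive. Hence $\dim\Sigma\le J-3$, and Part 2 applies whenever $J=3$.
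4. If the sets are inconsistent and $\Omega=\Delta$, then all $h_j$ are positive, so Part 2 applies. Moreover, for $1<r<2$ the set $\Delta_r$ is a single point depending continuously on $r$.

Example 2.1 shows that (2) can be strict for two segments in $\mathbb D^3$. The next theorem shows that, for $\Theta$, the description in Theorem 1.1 is best possible.

**Theorem 1.2.** Let $J\geq4$, let $C\subseteq\mathbb D^{J-2}$ be compact and convex, and let $K\subseteq C$ be a continuum. Write $\iota(\mathbf b)=(\frac14,\frac14,\frac12\mathbf b)$. There are disjoint compact convex sets $W_1,W_2\subseteq\mathbb D^J$ such that, with equal weights, $\Theta_r$ is a singleton for all $1<r\le2$ and

$$\Theta_1=\Sigma=\iota(C),\qquad\lim_{r\searrow1}\Theta_r=\iota(K).$$

Consequently, the limits of $\Theta_r$ for inconsistent sets in $\mathbb D^J$ are, up to affine equivalence, precisely the continua in $\mathbb R^{J-3}$. The sets $\Theta_r$ can fail to converge as soon as $J\ge4$, and their limit in the sense of [3] can fail to be convex as soon as $J\geq5$.

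Neither failure occurs when each expert supplies finitely many linear constraints.

**Theorem 1.3.** Let $W_1,\dots,W_n\subseteq\mathbb D^J$ be polytopes, and let $\Omega$ be $\Theta$ or $\Delta$. There are $r_0>1$ and maps $\mathbf p^{(1)},\dots,\mathbf p^{(m)}$, real analytic on an open interval containing $[1,r_0]$, such that

$$\Omega_r=\operatorname{conv}\{\mathbf p^{(1)}(r),\dots,\mathbf p^{(m)}(r)\}\qquad(1<r\le r_0).$$

In particular, $L=\lim_{r\searrow1}\Omega_r$ is a polytope, and the Hausdorff distance between $\Omega_r$ and $L$ is $O(r-1)$. Furthermore,

$$L=\{\mathbf v\in\Omega_1:\ v_j=v_j^*\text{ for all }j\in I\}$$

for some $\mathbf v^*\in\Sigma$ and some set of indices $I\supseteq\{j:h_j>0\}$.

The rate is sharp (Example 2.3). The set $I$ may contain indices with $h_j=0$ (Example 2.4), and when two or more $h_j$ vanish we give no closed formula for the corresponding values $v_j^*$.

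Several of our methods have precedents. That a perturbation selects the minimisers of its first-order term is a general principle [5, 6]; what is added here is the form of that term and its consequences. A different selection from the merged set, by a chairman of vanishing weight, appears in [1, 16]. Badly behaved optimal paths are known in convex programming [9] and in entropic optimal transport, where connectedness of the cluster set has also been observed [10].

The curve selection lemma was used in [12] to prove convergence of central paths. Arguments of this kind give analyticity only after a substitution of the form $r-1=t^q$; compare [8]. The main step in Theorem 1.3 is an inequality for complex arguments, Lemma 3.4, which removes the substitution. The conclusion is analogous to the analyticity of the central path of a linear program at its endpoint [11].

Section 2 contains examples, Section 3 the lemmas, and Sections 4–6 the proofs of the theorems.

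## 2. EXAMPLES

All examples have $n=2$ and equal weights. In the first two we use the log-sum inequality: pooling several outcomes into one does not increase $\mathrm{KL}(\mathbf w\|\mathbf v)$, and preserves it exactly when $\mathbf w$ and $\mathbf v$ are proportional on those outcomes.

**Example 2.1.** Two experts disagree about the third of three outcomes:

$$W_1=\Big\{\Big(\tfrac{3s}4,\tfrac{3(1-s)}4,\tfrac14\Big):\tfrac14\le s\le\tfrac34\Big\},\qquad W_2=\Big\{\Big(\tfrac t4,\tfrac{1-t}4,\tfrac34\Big):\tfrac14\le t\le\tfrac34\Big\}.$$

Pooling the first two outcomes shows that, at $r=1$, both sums in (1) are minimal exactly when $s=t$ and $\mathbf v=(\frac t2,\frac{1-t}2,\frac12)$. Hence $\Theta_1=\Delta_1$ is a segment. For each $j$ we have $\{a_{1j},a_{2j}\}=\{\frac12,\frac32\}$, so $h_j>0$ and $c_j$ do not depend on $j$. Theorem 1.1 gives

$$\lim_{r\searrow1}\Theta_r=\lim_{r\searrow1}\Delta_r=\big\{(\tfrac14,\tfrac14,\tfrac12)\big\}\subsetneq\Theta_1.$$

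**Example 2.2.** The selected point need not have the largest Shannon entropy in $\Theta_1$. For $\frac18\le t\le\frac58$ let

$$\mathbf v(t)=\Big(\tfrac t4,\tfrac{1-t}4,\tfrac{3(1+4t)}{16},\tfrac{3(3-4t)}{16}\Big).$$

Obtain $W_1$ and $W_2$ by multiplying these points coordinatewise by $(\frac32,\frac32,\frac56,\frac56)$ and $(\frac12,\frac12,\frac76,\frac76)$, respectively. Pooling outcomes $1,2$ and outcomes $3,4$ shows that $\Theta_1$ is the whole segment $\{\mathbf v(t)\}$. Here $h_1=h_2\approx0.131$, $h_3=h_4\approx0.014$, $c_1=c_2$ and $c_3=c_4$. The limit is therefore the point determined by

$$h_1\log\frac t{1-t}+3h_3\log\frac{1+4t}{3-4t}=0,$$

with $t\approx0.44$. The Shannon entropy is maximal at the root of the same equation with $h_1=h_3=1$, which is $t\approx0.31$.

**Example 2.3.** As in [3, Example 2.2], let $W_1=\{(\frac12,\frac16,\frac13)\}$, and let $W_2$ consist of the points $\mathbf w=(\frac23-x,\frac16+x,\frac16)$ with $0\le x\le\frac16$. The optimal $\mathbf v$ is the mean of the two points. In the notation of Section 3, the stationarity condition for $x$ is

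$$\ell_\varepsilon(w_2)-\ell_\varepsilon(v_2)-\ell_\varepsilon(w_1)+\ell_\varepsilon(v_1)=0.$$

It holds at $\varepsilon=0$, $x=\frac1{24}$. There the left side has $x$-derivative $\frac{128}{45}$ and $\varepsilon$-derivative $-\log3\log\frac{10}9$. By the implicit function theorem, the point of $\Theta_r$ has

$$v_1=\tfrac9{16}-\tfrac{45}{256}\log3\,\log\tfrac{10}9\;(r-1)+O\big((r-1)^2\big).$$

So the rate in Theorem 1.3 cannot be improved.

**Example 2.4.** Even for polytopes, the limit can be smaller than $\Sigma$. Let $W_1,W_2\subseteq\mathbb D^4$ both satisfy $\frac12\le w_3/w_4\le2$. In addition, require $(w_1,w_2)=\frac1{38}(15+2x,4+x)$ with $|x|\le1$ in $W_1$, and $(w_1,w_2)=\frac1{38}(5,14)$ in $W_2$.

With $\mathbf v$ the mean, the first two outcomes contribute a convex function of $x$ to the first sum in (1). Its derivative at $x=0$ is a positive multiple of $2\cdot10^{r-1}-6^{r-1}-4^{r-1}$. The other two outcomes contribute a nonnegative amount, which can be made $O(x^2)$ and can vanish only for $x=0$. At $r=1$ the derivative is zero, so

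$$\Theta_1=\Sigma=\big\{(\tfrac{10}{38},\tfrac9{38},s,\tfrac12-s):\tfrac16\le s\le\tfrac13\big\}.$$

For $1<r<2$ the derivative is positive. Every minimiser then has $x\ne0$, and so has a disagreement about outcome $3$ or $4$. Exchanging these two outcomes gives another minimiser, and Part 3 of Lemma 3.3 forces $v_3=v_4$. The limit is the single point with $s=\frac14$.

## 3. AUXILIARY RESULTS

From now on $\varepsilon=r-1\in[0,1]$. For $x,y>0$ define

$$\ell_\varepsilon(x)=\int_1^xs^{\varepsilon-1}\,\mathrm ds,\qquad d_\varepsilon(x,y)=x\big(\ell_\varepsilon(x)-\ell_\varepsilon(y)\big)-y^\varepsilon(x-y).$$

Then $B_{1+\varepsilon}(\mathbf w\|\mathbf v)=\sum_jd_\varepsilon(w_j,v_j)$, also for $\varepsilon=0$. Both functions extend holomorphically to all complex $\varepsilon$ and all $x,y$ with positive real part. With $a=x/y$ we have $\ell_\varepsilon(x)-\ell_\varepsilon(y)=y^\varepsilon\ell_\varepsilon(a)$, and differentiation gives

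$$\nabla d_\varepsilon(x,y)=(1+\varepsilon)\,\Gamma_\varepsilon(x,y),\qquad\Gamma_\varepsilon(x,y)=y^\varepsilon\big(\ell_\varepsilon(a),\,1-a\big).\tag{3}$$

The first three lemmas are largely known; see [2, Theorem 2.1.18] for the convexity, [1, Lemma 2] for the arithmetic mean, and [16] for the proportionality of social entropy minimisers. We prove them in the form needed.

**Lemma 3.1.** For $0\le\varepsilon\le1$ the function $d_\varepsilon$ is convex and nonnegative on $(0,\infty)^2$, and it vanishes exactly when $x=y$. Suppose it is affine on a nondegenerate segment. If $\varepsilon=0$, then $x/y$ is constant on the segment. If $0<\varepsilon<1$, then $x=y$ on the segment.

*Proof.* By (3), the Hessian is

$$(1+\varepsilon)y^{\varepsilon-1}\begin{pmatrix}a^{\varepsilon-1}&-1\\-1&\varepsilon+(1-\varepsilon)a\end{pmatrix}.$$

The displayed matrix has positive diagonal and determinant $\varepsilon a^{\varepsilon-1}+(1-\varepsilon)a^\varepsilon-1$. By the weighted inequality of arithmetic and geometric means, the determinant is nonnegative, and it is positive if $0<\varepsilon<1$ and $a\ne1$. For $\varepsilon=0$ the kernel is spanned by $(x,y)$. This proves convexity and the claims about segments. Finally, the gradient vanishes exactly when $x=y$, and there $d_\varepsilon=0$. □

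Let $\delta>0$ be the smallest coordinate of any member of $\bigcup_iW_i$.

**Lemma 3.2.** Fix $0\le\varepsilon\le1$ and $\mathbf w^{(i)}\in W_i$, and put $\overline{\mathbf w}=\sum_i\lambda_i\mathbf w^{(i)}$. Each sum in (1) has a unique minimiser $\mathbf v\in\mathbb D^J$, and all its coordinates are at least $\delta$. For the first sum, $\mathbf v=\overline{\mathbf w}$. For the second sum and $\varepsilon<1$, if $w^{(1)}_j=\dots=w^{(n)}_j=v_j$ for some $j$, then $\mathbf w^{(1)}=\dots=\mathbf w^{(n)}$.

*Proof.* Write both sums in terms of $d_\varepsilon$. The derivative of the first with respect to $v_j$ is $(1+\varepsilon)v_j^{\varepsilon-1}(v_j-\overline w_j)$, which proves the claims about it.

The second sum is strictly convex in $\mathbf v$. Its derivative with respect to $v_j$ is $(1+\varepsilon)(\ell_\varepsilon(v_j)-m_j)$, where $m_j=\sum_i\lambda_i\ell_\varepsilon(w_j^{(i)})$. For $\mu\ge0$ put $v_j(\mu)=\ell_\varepsilon^{-1}(m_j+\mu)\geq\delta$. Concavity of $\ell_\varepsilon$ gives $v_j(0)\le\overline w_j$, so $\sum_jv_j(\mu)=1$ for some $\mu\ge0$. This point satisfies the Lagrange condition and is therefore the unique minimiser.

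If $w^{(1)}_j=\dots=w^{(n)}_j=v_j$ for some $j$, then $\mu=0$. Hence $v_k(0)=\overline w_k$ for every $k$. For $\varepsilon<1$, strict concavity of $\ell_\varepsilon$ then makes all the $\mathbf w^{(i)}$ equal. □

We can now treat the two problems together. Let

$$Z=W_1\times\dots\times W_n\times\{\mathbf v\in\mathbb D^J:\ v_j\ge\delta\text{ for all }j\}.$$

For $z=(\mathbf w^{(1)},\dots,\mathbf w^{(n)},\mathbf v)$ write $\pi(z)=\mathbf v$. For a pair of indices $e=(i,j)$ put $\lambda_e=\lambda_i$ and

$$(x_e,y_e)=(w^{(i)}_j,v_j)\ \text{ if }\Omega=\Theta,\qquad(x_e,y_e)=(v_j,w^{(i)}_j)\ \text{ if }\Omega=\Delta.$$

Define

$$F_\varepsilon(z)=\sum_e\lambda_e\,d_\varepsilon(x_e,y_e),\qquad Z_\varepsilon=\arg\min_ZF_\varepsilon .$$

By Lemma 3.2, $Z_\varepsilon$ is the set of all minimisers in (1), so $\Omega_{1+\varepsilon}=\pi(Z_\varepsilon)$.

**Lemma 3.3.**

1. Each $Z_\varepsilon$ is nonempty and convex, and the graph $\{(\varepsilon,z):0\le\varepsilon\le1,\ z\in Z_\varepsilon\}$ is compact.
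2. Each ratio $x_e/y_e$ is constant on $Z_0$.
3. Let $0<\varepsilon<1$, $z\in Z_\varepsilon$ and $P=\{e:x_e\ne y_e\}$. Then
$$Z_\varepsilon=\{z'\in Z:\ (x'_e,y'_e)=(x_e,y_e)\text{ for }e\in P,\quad x'_e=y'_e\text{ for }e\notin P\}.$$

*Proof.* Part 1 holds because $Z$ is compact and convex, and $F_\varepsilon(z)$ is convex in $z$ and jointly continuous. On the segment between two minimisers $F_\varepsilon$ is constant, so each of its convex summands is affine. Lemma 3.1 now gives Part 2 and the inclusion $\subseteq$ in Part 3. Conversely, every $z'$ in the displayed set has $F_\varepsilon(z')=F_\varepsilon(z)$. □

The last lemma says that the monotonicity of the gradient survives when one of the two points is complex. It is essential that the size of the complex neighbourhood does not depend on $\varepsilon$. We write $\langle u,u'\rangle=\sum_ku_ku'_k$, without conjugation, and use principal branches.

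**Lemma 3.4.** For every $\delta\in(0,1)$ there is $\eta>0$ with the following property. Let $0<\varepsilon\le\eta$ and $x,y\in[\delta,1]$, and let $x',y'\in\mathbb C$ satisfy $|x'-x|,|y'-y|\le\eta$. Put $a=x/y$ and $a'=x'/y'$. Then

$$\operatorname{Re}\Big\langle\Gamma_\varepsilon(x',y')-\Gamma_\varepsilon(x,y),\ \overline{(x'-x,\,y'-y)}\Big\rangle\ \ge\ \frac{\delta^3}4\Big(|a'-a|^2+\varepsilon(a-1)^2|y'-y|^2\Big).$$

*Proof.* All implied constants depend only on $\delta$. Put

$$\alpha=a'-a,\qquad\beta=y'-y,\qquad\rho=\ell_\varepsilon(a')-\ell_\varepsilon(a),\qquad\sigma=y'^{\,\varepsilon}-y^\varepsilon,$$

and let $N=|\alpha|^2+\varepsilon(a-1)^2|\beta|^2$. For small $\eta$ we have $\alpha,\beta=O(\eta)$, and $x',y',a'$ stay in a fixed compact subset of the right half-plane. Since $x'-x=y'\alpha+a\beta$ and

$$\Gamma_\varepsilon(x',y')-\Gamma_\varepsilon(x,y)=y'^{\,\varepsilon}(\rho,-\alpha)+\sigma\,(\ell_\varepsilon(a),1-a),$$

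the pairing in the statement equals

$$y'^{\,\varepsilon}\,\overline{y'}\,\rho\,\overline\alpha\ +\ y'^{\,\varepsilon}(a\rho-\alpha)\overline\beta\ +\ \sigma\,\ell_\varepsilon(a)\,\overline{y'}\,\overline\alpha\ +\ \sigma\,k(a)\,\overline\beta,\tag{4}$$

where $k(a)=a\ell_\varepsilon(a)+1-a$.

Taylor's formula and the identity $a^\varepsilon-1=\varepsilon\ell_\varepsilon(a)$ give

$$\rho=a^{\varepsilon-1}\alpha+O(|\alpha|^2),\qquad a\rho-\alpha=\varepsilon\ell_\varepsilon(a)\alpha+O(|\alpha|^2).$$

Also $\ell_\varepsilon(a)=O(|a-1|)$ and

$$\sigma=\varepsilon\int_y^{y'}s^{\varepsilon-1}\,\mathrm ds=\varepsilon y^{\varepsilon-1}\beta\,(1+O(\eta)).$$

Finally, $k(1)=k'(1)=0$ and $k''(s)=(1+\varepsilon)s^{\varepsilon-1}\ge\delta$ on $[\delta,1/\delta]$. Hence $k(a)\ge\frac\delta2(a-1)^2$.

The first and last terms of (4) are therefore

$$y^{1+\varepsilon}a^{\varepsilon-1}|\alpha|^2(1+O(\eta))\qquad\text{and}\qquad\varepsilon y^{\varepsilon-1}k(a)|\beta|^2(1+O(\eta)).$$

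The real part of their sum is at least $\frac{\delta^3}2(1-O(\eta))N$. The two middle terms together are

$$O\big(\varepsilon|a-1||\alpha||\beta|+\eta|\alpha|^2\big)=O(\sqrt\eta\,N),$$

because $2\varepsilon|a-1||\alpha||\beta|\le\sqrt\varepsilon\,N$. The inequality follows for sufficiently small $\eta$. □

## 4. PROOF OF THEOREM 1.1

*Part 1.* Since $\ell_\varepsilon(x)=\log x+\frac\varepsilon2\log^2x+O(\varepsilon^2)$, we have, uniformly on $[\delta,1]^2$,

$$d_\varepsilon=d_0+\varepsilon g+O(\varepsilon^2),\qquad g(x,y)=d_0(x,y)\log y+\frac x2\log^2\frac xy .$$

Thus $F_\varepsilon=F_0+\varepsilon G+O(\varepsilon^2)$ uniformly on $Z$, where $G(z)=\sum_e\lambda_eg(x_e,y_e)$. Substitution gives

$$g(av,v)=v\big[(a\log a-a+1)\log v+\tfrac a2\log^2a\big],$$

$$g(v,av)=v\big[(a-1-\log a)\log v+(a-1)\log a-\tfrac12\log^2a\big].$$

By Lemma 3.3, $w^{(i)}_j=a_{ij}v_j$ throughout $Z_0$. Hence, for both operators,

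$$G(z)=-H(\pi(z))\qquad(z\in Z_0).\tag{5}$$

Let $\mathbf v\in\lim_{r\searrow1}\Omega_r$. By compactness there are $\varepsilon_k\searrow0$ and $z^k\in Z_{\varepsilon_k}$ converging to some $z\in Z_0$ with $\pi(z)=\mathbf v$. For any $z^0\in Z_0$ we have $F_0(z^k)\ge F_0(z^0)$, and therefore

$$0\ge F_{\varepsilon_k}(z^k)-F_{\varepsilon_k}(z^0)\ge\varepsilon_k\big(G(z^k)-G(z^0)\big)-O(\varepsilon_k^2).$$

Dividing by $\varepsilon_k$ and passing to the limit gives $G(z)\le G(z^0)$. By (5), $\mathbf v\in\Sigma$.

If two members of $\Sigma$ differed in a coordinate with $h_j>0$, their midpoint would belong to $\Omega_1$ and have a larger value of $H$. So these coordinates are constant on $\Sigma$.

For connectedness, let $0<s'\le s\le1$. Suppose that the compact set $\bigcup_{s'\le\varepsilon\le s}Z_\varepsilon$ splits into two disjoint nonempty compact sets. Each $Z_\varepsilon$ is convex and so lies in one of them. Since the graph is compact, this splits $[s',s]$ into two disjoint nonempty closed sets, which is impossible. Letting $s'\searrow0$, we see that $\bigcup_{0<\varepsilon\le s}Z_\varepsilon$ is connected. Consequently

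$$\lim_{r\searrow1}\Omega_r=\bigcap_{0<s\le1}\overline{\bigcup_{0<\varepsilon\le s}\pi(Z_\varepsilon)}$$

is a nested intersection of continua, and hence a continuum.

*Part 2.* At least $J-1$ coordinates are constant on $\Sigma$, so $\Sigma$ is a single point.

If $h_j>0$, then for some $i$ we have $w^{(i)}_j\ne v_j$ throughout $Z_0$. By compactness of the graph, the same holds throughout $Z_\varepsilon$ for small $\varepsilon>0$. Part 3 of Lemma 3.3 then shows that $v_j$ is constant on $Z_\varepsilon$. Hence $\Omega_{1+\varepsilon}$ is a single point. It stays in a compact set, and by Part 1 its only cluster point is the point of $\Sigma$, so it converges. The criterion for equality follows.

*Part 3.* For inconsistent sets, a minimiser has $\mathbf w^{(i)}\ne\mathbf v$ for some $i$. Distinct probability functions differ in at least two coordinates, so at least two $h_j$ are positive. Fixing two coordinates in $\mathbb D^J$ leaves a set of dimension $J-3$.

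*Part 4.* Let $0\le\varepsilon<1$ and $z\in Z_\varepsilon$. The $\mathbf w^{(i)}$ are not all equal, so by Lemma 3.2 there is, for every $j$, an $i$ with $w^{(i)}_j\ne v_j$. For $\varepsilon=0$ this says that all $h_j$ are positive. For $0<\varepsilon<1$, Part 3 of Lemma 3.3 shows that $\Delta_{1+\varepsilon}$ is a single point. Its continuity follows from compactness of the graph. □

**Remark 4.1.** Equality in (2) was sought in [3] in order to obtain a well-defined spectrum of operators. Although equality fails, the standard device of approximate minimisers [15, Chapter 7] does provide such a spectrum. Let $M_\varepsilon=\min_ZF_\varepsilon$ and

$$\widetilde Z_\varepsilon=\Big\{z\in Z:\ F_\varepsilon(z)\le\big(1+\sqrt{\varepsilon(1-\varepsilon)}\,\big)M_\varepsilon\Big\}.$$

The sets $\pi(\widetilde Z_\varepsilon)$ are nonempty, compact and convex, and they equal $\Omega_1$ and $\Omega_2$ at the two ends. We claim that they are Hausdorff continuous on $[0,1]$.

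For consistent sets they all equal $\bigcap_iW_i$. Otherwise $M_\varepsilon$ is bounded away from zero. The graph of $\widetilde Z_\varepsilon$ is compact, so it suffices to show that a dense subset of $\widetilde Z_{\varepsilon_0}$ consists of points that lie in $\widetilde Z_\varepsilon$ for all $\varepsilon$ near $\varepsilon_0$. For $0<\varepsilon_0<1$, take the points satisfying the inequality strictly; they are dense by convexity. For $\varepsilon_0\in\{0,1\}$, every $z\in Z_{\varepsilon_0}$ has $F_\varepsilon(z)-M_\varepsilon=O(|\varepsilon-\varepsilon_0|)$, which is eventually smaller than $\sqrt{\varepsilon(1-\varepsilon)}\,M_\varepsilon$.

## 5. PROOF OF THEOREM 1.2

We first make the optimal values of the first two coordinates move along a circle. We then attach prescribed values of the other coordinates to the points of this circle.

For $u=(u_1,u_2)$ with positive coordinates let $\bar u=(u_1+u_2)/2$ and

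$$\phi_\varepsilon(u)=\tfrac12d_\varepsilon(u_1,\bar u)+\tfrac12d_\varepsilon(u_2,\bar u).$$

This function is convex and symmetric. On the triangle $T=\{u_1>u_2>0,\ u_1+u_2<1\}$, formula (3) gives

$$\nabla\phi_\varepsilon(u)=\tfrac{1+\varepsilon}2\,\bar u^{\,\varepsilon}\big(\ell_\varepsilon(1+\kappa),\ell_\varepsilon(1-\kappa)\big),\qquad\kappa=\frac{u_1-u_2}{u_1+u_2}\in(0,1).$$

As $\varepsilon$ increases, $\ell_\varepsilon(1+\kappa)=\int_1^{1+\kappa}s^{\varepsilon-1}\mathrm ds$ strictly increases, while $-\ell_\varepsilon(1-\kappa)=\int_{1-\kappa}^1s^{\varepsilon-1}\mathrm ds$ strictly decreases. So, at any fixed $u\in T$, the gradients for distinct values of $\varepsilon$ are nonzero and have distinct directions.

Choose a closed disc $U\subset T$ that has $p=(\frac38,\frac18)$ on its boundary, with $\nabla\phi_0(p)$ an inward normal there. The minimisers of $\phi_\varepsilon$ on $U$ form a convex subset of the boundary circle, and hence a single point $u(\varepsilon)$. This point depends continuously on $\varepsilon\in[0,1]$, and $u(0)=p$. Since $\nabla\phi_\varepsilon(u(\varepsilon))$ is an inward normal, the map $\varepsilon\mapsto u(\varepsilon)$ is injective.

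Next we construct a continuous path $\gamma:(0,1]\to C$ whose set of cluster points at $0$ is $K$. Fix a base point in $K$. Since $K$ is compact and connected, for each $k\geq1$ there is a finite sequence in $K$ that starts and ends at the base point, has steps shorter than $1/k$, and passes within $1/k$ of every point of $K$. Let $\gamma$ traverse the corresponding polygon on $[\frac1{k+1},\frac1k]$. The polygon lies in $C$ by convexity and stays within $1/k$ of $K$, so $\gamma$ has the required property.

For $u\in U$ and $\mathbf b\in C$ put

$$\Phi(u,\mathbf b)=\big(u_1,u_2,(1-u_1-u_2)\mathbf b\big).$$

The set $X=\Phi(U\times C)\subseteq\mathbb D^J$ is compact and convex. Let $W_2$ be $X$ with the first two coordinates exchanged, and let

$$W_1=\operatorname{conv}\Big(\{\Phi(u(\varepsilon),\gamma(\varepsilon)):0<\varepsilon\le1\}\cup\{\Phi(p,\mathbf b):\mathbf b\in C\}\Big)\subseteq X.$$

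The generating set is compact, so $W_1$ is compact. The two sets are disjoint, because $w_1>w_2$ on $W_1$ and $w_1<w_2$ on $W_2$. Each $u(\varepsilon)$ is an extreme point of $U$, and $u(\cdot)$ is injective. Hence

$$\{\mathbf b\in C:\Phi(u(\varepsilon),\mathbf b)\in W_1\}=\begin{cases}\{\gamma(\varepsilon)\},&\varepsilon>0,\\ C,&\varepsilon=0.\end{cases}\tag{6}$$

Take $\mathbf w^{(1)}=\Phi(u,\mathbf b)\in W_1$, and let $\mathbf w^{(2)}$ be $\Phi(u',\mathbf b')$ with its first two coordinates exchanged. By Lemma 3.2 we may take $\mathbf v$ to be their mean. The objective is then

$$\phi_\varepsilon(u_1,u'_2)+\phi_\varepsilon(u'_1,u_2)+R,$$

where $R\ge0$ vanishes exactly when the last $J-2$ coordinates of $\mathbf w^{(1)}$ and $\mathbf w^{(2)}$ agree. By convexity,

$$\phi_\varepsilon(u_1,u'_2)+\phi_\varepsilon(u'_1,u_2)\ge2\phi_\varepsilon\Big(\frac{u+u'}2\Big)\ge2\phi_\varepsilon(u(\varepsilon)).$$

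Equality throughout requires $(u+u')/2=u(\varepsilon)$, and hence $u=u'=u(\varepsilon)$. So the objective equals its lower bound $2\phi_\varepsilon(u(\varepsilon))$ exactly when $u=u'=u(\varepsilon)$ and $\mathbf b=\mathbf b'$. By (6) this bound is attained, and

$$\Theta_1=\iota(C),\qquad\Theta_{1+\varepsilon}=\Big\{\big(\bar u(\varepsilon),\bar u(\varepsilon),(1-2\bar u(\varepsilon))\gamma(\varepsilon)\big)\Big\}\quad(0<\varepsilon\le1).$$

Since $\bar u(\varepsilon)\to\frac14$, the limit is $\iota(K)$. Finally, $h_j=c_j=0$ for $j\ge3$. Thus $H$ is constant on $\Theta_1$, and $\Sigma=\Theta_1$. □

## 6. PROOF OF THEOREM 1.3

We use two classical results.

*Curve selection lemma* [14]. Suppose that, near a point $p$ of its closure, a set $S\subseteq\mathbb R^k$ is defined by finitely many real analytic equations and inequalities. Then there is a real analytic arc $\omega:(-t_0,t_0)\to\mathbb R^k$ with $\omega(0)=p$ and $\omega(t)\in S$ for $0<t<t_0$.

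*Hoffman's lemma* [13]. For a fixed matrix $A$, the polyhedron $\{z:Az\le f\}$ is Lipschitz in $f$ with respect to the Hausdorff distance, on the set of those $f$ for which it is nonempty.

*Step 1: an analytic arc of minimisers.* The set $Z$ is now a polytope. Choose $\varepsilon_k\searrow0$ and $z^k\in Z_{\varepsilon_k}$. After passing to a subsequence, the $z^k$ converge to some $z^*\in Z_0$ and lie in the relative interior $Q$ of a single face of $Z$. Let $E$ be the linear space parallel to this face.

By convexity, a point $z\in Z$ belongs to $Z_\varepsilon$ if and only if $\langle\nabla F_\varepsilon(z),z'-z\rangle\ge0$ for each vertex $z'$ of $Z$. The curve selection lemma therefore applies to

$$S=\{(\varepsilon,z):0<\varepsilon<1,\ z\in Q\cap Z_\varepsilon\}$$

at $(0,z^*)$, and gives an arc $(\varepsilon(t),z(t))$. The function $\varepsilon(t)$ vanishes at $0$ and is positive for $t>0$. After an analytic change of parameter we may thus assume that $\varepsilon(t)=t^q$ for an integer $q\ge1$.

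For small $t>0$ the point $z(t)$ is a minimiser in the relative interior of the face, so

$$z(t)-z^*\in E,\qquad\langle\nabla F_{t^q}(z(t)),\tau\rangle=0\quad\text{for all }\tau\in E.\tag{7}$$

Extend $z(t)$ holomorphically to a small disc about $0$. By the identity theorem and linearity in $\tau$, the relations (7) hold on this disc with $E$ replaced by its complexification $E_{\mathbb C}$.

*Step 2: no fractional powers occur in the coordinates of disagreement.* Let $\zeta$ be a primitive $q$th root of unity. For small $t>0$, the points $z=z(t)$ and $z'=z(\zeta t)$ satisfy (7) with the same real value $\varepsilon=t^q$. The space $E_{\mathbb C}$ is closed under conjugation, so it contains $\tau=\overline{z'-z}$. Subtracting the two stationarity equations and using (3), we obtain

$$\sum_e\lambda_e\Big\langle\Gamma_\varepsilon(x'_e,y'_e)-\Gamma_\varepsilon(x_e,y_e),\ \overline{(x'_e-x_e,\,y'_e-y_e)}\Big\rangle=0.$$

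Since $z\in Z$ and $z'-z\to0$, Lemma 3.4 applies to every summand when $t$ is small. All of its lower bounds must then vanish. Writing $a_e(t)=x_e(t)/y_e(t)$, we conclude that

$$a_e(\zeta t)=a_e(t),\qquad\big(a_e(t)-1\big)\big(y_e(\zeta t)-y_e(t)\big)=0\tag{8}$$

for every $e$ and all small $t>0$.

Let $P$ be the set of those $e$ for which the analytic function $a_e$ is not identically $1$. For $e\in P$ we have $a_e(t)\neq1$ for all small $t>0$. By (8), both $y_e$ and $x_e=a_ey_e$ are then invariant under $t\mapsto\zeta t$, so their Taylor series contain only powers of $t^q$. Hence

$$(x_e(t),y_e(t))=\xi_e(t^q)\qquad(e\in P),$$

with $\xi_e$ real analytic near $0$.

*Step 3: the whole set of minimisers.* By Part 3 of Lemma 3.3, for all small $\varepsilon>0$,

$$Z_\varepsilon=\{z\in Z:\ (x_e,y_e)=\xi_e(\varepsilon)\text{ for }e\in P,\quad x_e=y_e\text{ for }e\notin P\}.\tag{9}$$

The right side has the form $\{z:Az\le f(\varepsilon)\}$, where $A$ is a constant matrix and $f$ is analytic near $0$.

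For each set $R$ of rows forming a nonsingular square submatrix $A_R$, put $z_R(\varepsilon)=A_R^{-1}f_R(\varepsilon)$. The vertices of the polytope (9) are exactly the points $z_R(\varepsilon)$ that satisfy all the inequalities. Each component of $f(\varepsilon)-Az_R(\varepsilon)$ is analytic at $0$, so it is either identically zero or of one strict sign for all small $\varepsilon>0$. The collection of feasible $R$ is therefore independent of such $\varepsilon$.

The maps $r\mapsto\pi(z_R(r-1))$, for these $R$, are the required $\mathbf p^{(1)},\dots,\mathbf p^{(m)}$. It follows that

$$L=\operatorname{conv}\{\mathbf p^{(1)}(1),\dots,\mathbf p^{(m)}(1)\},$$

and that the Hausdorff distance from $\Omega_r$ to $L$ is at most $\max_k\|\mathbf p^{(k)}(r)-\mathbf p^{(k)}(1)\|=O(r-1)$.

*Step 4: the form of the limit.* Let $Z_*$ be the right side of (9) at $\varepsilon=0$. It contains $z^*$, so Hoffman's lemma shows that $Z_\varepsilon\to Z_*$ in the Hausdorff distance. Hence $L=\pi(Z_*)$ and $Z_*\subseteq Z_0$.

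Put $\mathbf v^*=\pi(z^*)$, which belongs to $\Sigma$ by Theorem 1.1, and let

$$I=\{j:\ (i,j)\in P\text{ for some }i\}.$$

Every $z\in Z_0$ has the same ratios $x_e/y_e$ as $z^*$, and these ratios equal $1$ for $e\notin P$. Therefore $z\in Z_0$ belongs to $Z_*$ if and only if $v_j=v^*_j$ for all $j\in I$. This gives the stated formula for $L$. If $h_j>0$, then $a_{(i,j)}(0)\ne1$ for some $i$, and so $j\in I$. □
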